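# Medians of Exact Fits Work for All Log-Concave Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The multivariate Theil-Sen estimator fits a linear function exactly through blocks of $d$ points and returns the coordinatewise median of the fits. A differentially private version has been analyzed for a Gaussian linear model, using rotational symmetry. We show that the exact fit acquires the required symmetry whenever the data are log-concave. Its error in every fixed direction is Cauchy up to a factor $1+\tilde O(1/\sqrt d)$, and this rate is optimal up to logarithms. Consequently, the private accuracy guarantee extends to all log-concave features. The linear model can also be dropped: for whitened features, the coordinatewise median is within Euclidean distance $\tilde O(\sigma/\sqrt d)$ of the least squares coefficients. The proof establishes delocalization and asymptotic normality for the normal vector of a random hyperplane spanned by log-concave points.

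## 1 Introduction

**Background & Motivation** The paper *Differentially Private Linear Regression via Medians* [Anon22] proposes a regression algorithm that never clips the data. It splits the sample into blocks of $d$ points, solves the square system $X\theta=y$ in each block, and privately selects a median of each coordinate.

A square random system is nearly singular, so it is not obvious that its solution is useful. The analysis in [Anon22] shows that it is useful when the features are standard Gaussian and the noise is independent and Gaussian. Symmetry of the noise puts the median in the right place. Rotational symmetry of the features turns the bound $\|X^{-1}\|_F=O(\sqrt d)$ into a bound of $O(1)$ on each row of $X^{-1}$ (Lemmas A.5 and A.6 there).

Without the first symmetry, the median could be biased. Without the second, one coordinate could absorb the whole error and be worse by a factor $\sqrt d$. So we ask: *If the data have no symmetry and follow no linear model, what does the median of exact fits estimate, and how well?*

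We answer this for log-concave data. This class includes the uniform distribution on any convex body, so the coordinates may be dependent, skewed and uncentered.

**The Idea Behind Our Approach** An exact fit is a hyperplane through the origin and $d$ random points of $\mathbb R^{d+1}$. We study its normal vector. Roughly, the likelihood of a candidate normal is the $d$-th power of the density at zero of the data projected onto it.

Most projections of a log-concave distribution are nearly Gaussian, but the $d$-th power creates two difficulties. We need accuracy of about $1/d$ for typical directions. Also, rare directions can have exponentially large likelihood, so they cannot be ignored just because they are rare.

For the first difficulty, we leave out one point. The remaining points have a two-dimensional orthogonal complement, whose density is an explicit determinant that Fourier analysis can control. For the second, we deform Gaussian data into our data in small steps. To reach the directions of very high likelihood, the complement must first pass through directions of moderately high likelihood. We show that those are too rare to be visited.

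### 1.1 The Algorithm

We analyze Algorithm 1 of [Anon22], unchanged, with one partition. Let $r\in\mathbb N$, $\mathcal R=\{-r,-r+1/r,\dots,r\}$ and $m=\lfloor n/d\rfloor$.

1. Randomly choose $m$ disjoint blocks of $d$ input points.
2. Solve $X\theta=y$ in each block and round each coordinate to the nearest point of $\mathcal R$. Call the resulting multiset $\Theta$.
3. For each $j\in[d]$, output $\hat\theta_j=s\in\mathcal R$ with probability proportional to
$$\exp\Big(-\frac{\varepsilon}{2d}\max\big\{|\{\theta\in\Theta:\theta_j<s\}|,\ |\{\theta\in\Theta:\theta_j>s\}|\big\}\Big).$$

The algorithm is $\varepsilon$-DP and $\varepsilon^2/(8d)$-zCDP [Anon22, Prop. A.1]. Our subject is its accuracy.

### 1.2 Our Results

Let $(x,y)$ be a log-concave random vector in $\mathbb R^d\times\mathbb R$. It need not be centered, and one feature may be constant. Put
$$\Sigma=\mathbb E[xx^T],\qquad \theta^*=\Sigma^{-1}\mathbb E[xy],\qquad \sigma^2=\mathbb E[(y-\langle\theta^*,x\rangle)^2],$$
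and assume $\Sigma\succ0$ and $\sigma>0$. Let $\theta$ be the exact fit to $d$ independent copies of $(x,y)$. Let $\theta^{\rm med}$ be a vector of medians of its coordinates.

Write $U\approx_{\eta,\delta}V$ if $\mathbb P[U\in A]\le e^\eta\,\mathbb P[V\in A]+\delta$ for all Borel sets $A$, and the same holds with $U$ and $V$ exchanged. Throughout, $C,c>0$ are universal constants that may change between occurrences. The dimension is assumed to exceed a universal constant.

**Theorem 1.1 (Main Result).** *Let $\eta=(\log d)^C/\sqrt d$, and let $Z$ be standard Cauchy.*

*(a) For every nonzero $u\in\mathbb R^d$,*
$$\frac{\langle u,\theta-\theta^*\rangle}{\sigma\sqrt{u^T\Sigma^{-1}u}}\ \approx_{\eta,\,d^{-10}}\ Z.$$

*(b) If $\Sigma=I$, then $\|\theta^{\rm med}-\theta^*\|_2\le\eta\,\sigma$.*

**Corollary 1.2 (Private Accuracy).** *Run the algorithm on $n$ independent copies of $(x,y)$. Suppose that $\theta^{\rm med}\in[-r,r]^d$ and*
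$$\alpha:=\frac{2d}{\varepsilon m}\log\frac{2d|\mathcal R|}{\beta}+\sqrt{\frac{\log(4d/\beta)}{2m}}\le\frac1{10}.$$
*With probability at least $1-\beta$, for all $j\in[d]$,*
$$|\hat\theta_j-\theta^{\rm med}_j|\le C(\alpha+d^{-10})\,\sigma\sqrt{(\Sigma^{-1})_{jj}}+\frac1r .$$
*If $y-\langle\theta^*,x\rangle$ is symmetric and independent of $x$, then $\theta^{\rm med}=\theta^*$ and the term $d^{-10}$ can be removed.*

Both statements follow from a theorem about random hyperplanes. Call a distribution $\mu$ on $\mathbb R^p$ *admissible* if it is log-concave and $\int ww^Td\mu=I$. We write $\omega$ for the uniform probability measure on the sphere, and also on the set of two-dimensional subspaces.

**Theorem 1.3 (Random Hyperplanes).** *Let $w_1,\dots,w_{p-1}$ be independent samples from an admissible distribution. Let $\nu$ be a unit vector orthogonal to all of them, with a random sign.*

*(a) For every reflection $R=I-2uu^T$ with $\|u\|_2=1$, we have $\nu\approx_{\eta,\,p^{-10}}R\nu$, where $\eta=(\log p)^C/\sqrt p$.*

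*(b) For every Borel set $A$, we have $\mathbb P[\nu\in A]\le e^{(\log p)^C}\omega(A)+p^{-10}$.*

Several remarks help to interpret these statements.

**Accuracy Guarantee** With symmetric independent noise and $\Sigma=I$, Corollary 1.2 gives the error bound of [Anon22, Thm. 1.1] for every log-concave design, with no extra logarithms. In general, the scale of coordinate $j$ involves only $(\Sigma^{-1})_{jj}$, as it does for least squares. The algorithm does not need to know $\Sigma$.

**No Linear Model** Part (b) of Theorem 1.1 is stronger by a factor $\sqrt d$ than what follows by applying part (a) to each coordinate. It says that the mean squared prediction error of $\theta^{\rm med}$ is $(1+\tilde O(1/d))\sigma^2$. The conditional mean of $y$ may be nonlinear, and the residual may be skewed and dependent on $x$. Section 2.2 shows that the rate $1/\sqrt d$ cannot be improved in either part.

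**Consequences for Random Matrices** In Theorem 1.3(a), take the reflection that sends a fixed unit vector $v$ to an independent uniform one. Then $\langle v,\nu\rangle$ is within total variation distance $\tilde O(1/\sqrt p)$ of a coordinate of a uniform unit vector. In particular, $\sqrt p\,\langle v,\nu\rangle$ is asymptotically standard Gaussian. Part (b) gives $\|\nu\|_\infty=\tilde O(1/\sqrt p)$ with probability at least $1-2p^{-10}$.

Next let $X$ be $d\times d$ with i.i.d. admissible rows, and let $v$ be a fixed unit vector. Applying Theorem 1.1(a) with independent Gaussian labels and taking characteristic functions gives $\mathbb E\exp(-s^2\|X^{-T}v\|_2^2/2)\to e^{-|s|}$. Hence $\|X^{-T}v\|_2$ converges in distribution to $1/|g|$, where $g$ is standard Gaussian.

### 1.3 Related Work

The closest result to Theorem 1.3 is due to Nguyen and Vu [NV18]. They prove delocalization and asymptotic normality of the normal vector when the matrix has i.i.d. subgaussian *entries*. Theorem 1.3 allows dependence within a row, at the price of log-concavity. It also controls all events involving $\nu$, which Theorem 1.1(b) requires. The isotropic local laws of Bloemendal, Erdős, Knowles, Yau, and Yin [BEKYY14] treat fixed directions, but likewise assume independent entries.

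For independent isotropic log-concave rows, Tikhomirov [Tik20] bounds the inverse at the optimal scale $\sqrt d$. Fernandez, Livshyts, and Mui [FLM25] study the least singular value of more general log-concave matrices. For a fixed unit vector $v$, such bounds give only $\|X^{-T}v\|_2=O(\sqrt d)$. We know of no earlier dimension-free bound for this class.

Dang, Peng, Wang, and Zhang [DPWZ08] analyze multivariate Theil-Sen estimators in a linear model of fixed dimension. Dereziński, Warmuth, and Hsu [DWH22] show that exact fits are unbiased without a linear model if the block is sampled with weight $\det(X)^2$. Our blocks are plain i.i.d. samples, as in the private algorithm. Other private algorithms [BHH+24; ABMT25] need fewer samples under their own assumptions, and we do not claim to improve their rates.

Three ideas in the proof come from elsewhere. The density formula combines the Blaschke-Petkantschin formula [SW08] with the classical second moment of a determinant. Bobkov, Chistyakov, and Götze [BCG20] obtain accuracy of about $1/p$ for typical projections from a variance bound on quadratic forms. We go one derivative further to get the subgaussian tails that we need. The small-step deformation is modeled on the continuity arguments used for local laws [ESY09].

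## 2 Examples

### 2.1 The Cube

The experiments of [Anon22] use features uniform on $[0,1]^d$ with Gaussian noise, a case that its theorem does not cover. Here $\Sigma=\frac1{12}I+\frac14\mathbf 1\mathbf 1^T$, so $(\Sigma^{-1})_{jj}\le12$. Corollary 1.2 gives $\|\hat\theta-\theta^*\|_\infty\le C\alpha\sigma+1/r$.

### 2.2 The Rate Is Optimal

Let $a=(d+1)/2$. Take $y\sim\mathrm{Gamma}(a,1)$ and an independent $g\sim\mathcal N(0,I_{d-1})$. Set $x=(1,x')$ with $x'=\sqrt{y/a}\,g$. The density of $(x',y)$ is proportional to $\exp(-y-a\|x'\|_2^2/(2y))$ on $y>0$, which is log-concave. We have $\Sigma=I$, $\theta^*=(a,0,\dots,0)$ and $\sigma^2=a$.

Divide the $i$-th equation of a block by $\sqrt{y_i}$. The last $d-1$ columns become Gaussian and independent of the labels. Their unit normal $v\in\mathbb R^d$, with a random sign, is uniform, and
$$\frac{\theta_1-a}{\sigma}=\frac{\langle v,b\rangle}{\langle v,h\rangle},\qquad b_i=\frac{y_i-a}{\sqrt{y_i}},\quad h_i=\sqrt{\frac a{y_i}}.$$
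Therefore $\mathbb E\,\mathrm{sign}(\theta_1-a)=\frac2\pi\mathbb E\arcsin\kappa$, where $\kappa=\langle b,h\rangle/(\|b\|_2\|h\|_2)$.

The variables $b_i,h_i$ have bounded fourth moments. They satisfy $\mathbb Eb_i^2=\mathbb Eh_i^2=a/(a-1)$ and $\mathbb Eb_ih_i=-\sqrt a/(a-1)$. Put $S=\langle b,h\rangle/d$ and $D=|\|b\|_2^2/d-1|+|\|h\|_2^2/d-1|$. Then $|\arcsin\kappa-S|\le C(S^2+D^2)$, by Taylor expansion when $S^2+D^2$ is small and trivially otherwise. The right side has expectation $O(1/d)$. Hence
$$\mathbb P[\theta_1<a]=\frac12+\frac1{\pi\sqrt a}+O(1/d).$$
So Theorem 1.1(a) requires $\eta\ge c/\sqrt d$. Applying that theorem to the interval between $\theta_1^{\rm med}$ and $a$ also gives $|\theta_1^{\rm med}-\theta_1^*|\ge(1-o(1))\,\sigma\sqrt{2/d}$.

### 2.3 Light Tails Are Not Enough

Let $x=sg$, where $g\sim\mathcal N(0,I_d)$ and $s$ is independent and uniform on $\{\zeta,\sqrt{2-\zeta^2}\}$. Use independent Gaussian noise. These features are isotropic and subgaussian. As $\zeta\to0$, every coordinate of the fit diverges unless all $d$ points have the larger scale. This has probability $2^{-d}$, so log-concavity cannot be replaced by a tail bound.

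## A Proof of Main Result

Most of the work goes into Theorem 1.3. Let $\mu$ be admissible with mean $\bar w$. Its covariance is $I-\bar w\bar w^T$. So its projection to any subspace of $\bar w^\perp$ is isotropic, meaning centered with identity covariance.

Either $\mu$ has a density on $\mathbb R^p$, or it has one on an affine hyperplane that misses the origin. In both cases, linear hyperplanes have measure zero. Until the last step of the proof of Theorem 1.3, we assume that $\mu$ has a log-concave density $f$ on $\mathbb R^p$.

A *plane* is a two-dimensional linear subspace $H$. Let $P_H$ be the projection onto it, and let $f_H(z)=\int_{H^\perp+z}f$ be the density of $P_Hw$. Let $\mathbf H=\{w_1,\dots,w_{p-2}\}^\perp$, and let $\rho$ be its density with respect to $\omega$. With $\gamma$ the standard Gaussian measure, define
$$\lambda=\mu-\gamma,\qquad \Phi(\xi)=\int\cos\langle\xi,w\rangle\,d\lambda(w).$$

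The argument has two parts. Proposition A.1 describes almost all planes under the uniform measure. Proposition A.2 shows that $\mathbf H$ avoids the exceptions.

**Proposition A.1 (Typical Planes).** *There is a universal $C_1\ge1$ with the following property. Fix $A\ge1$, let $p\ge p_0(A)$, and put $q=(\log p)^A$. For each reflection $R$, there is an $R$-invariant set $\mathcal T$ of planes with $\omega(\mathcal T)\ge1-e^{-q}$, such that every $H\in\mathcal T$ satisfies:*

*(a) $\|P_H\bar w\|_2\le1/100$.*

*(b) $|2\pi f_H(0)-1|\le\int_H|\Phi|\le\sqrt q\,(\log p)^{C_1}/p$.*

*(c) $|\log\rho(RH)-\log\rho(H)|\le q^{C_1}/\sqrt p$.*

It is essential that the bound in (b) grows more slowly than $q$.

**Proposition A.2 (Rare Planes Are Avoided).** *There is a universal $C_2\ge1$ such that every Borel set $\mathcal A$ of planes satisfies*
$$\mathbb P[\mathbf H\in\mathcal A]\le e^{(\log p)^{C_2}}\omega(\mathcal A)+p^{-11}.$$

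We use five known facts. Below, $\|Z\|_{L^q}=(\mathbb E\|Z\|^q)^{1/q}$, with the Euclidean or Frobenius norm unless another is indicated.

- **(F1)** [BGVV14, Ch. 2] Affine images and independent sums of log-concave vectors are log-concave. If $w$ is admissible and $v$ is a unit vector, then $\mathbb P[|\langle v,w\rangle|>s]\le Ce^{-cs}$.

- **(F2)** [Kla23] A log-concave $w\in\mathbb R^p$ with covariance at most $I$ satisfies $\mathrm{Var}\,F(w)\le C\log p\cdot\mathbb E\|\nabla F(w)\|_2^2$. For admissible $w$ and symmetric $M$, this gives $\mathrm{Var}(w^TMw)\le C\log p\,\|M\|_F^2$.

- **(F3)** [Pao12] An isotropic log-concave $Y\in\mathbb R^k$ satisfies $\mathbb P[\|Y\|_2\le s\sqrt k]\le s^{c\sqrt k}$ for $s\le c$. By integration, $\mathbb E(\|Y\|_2/\sqrt k)^{-j}\le C^j$ for $1\le j\le c\sqrt k$.

- **(F4)** [LV07, Thm. 5.14] An isotropic log-concave density on $\mathbb R^2$ is at most $C$ everywhere and at least $c$ on the disc of radius $1/9$. By concavity of its logarithm, it is $C$-Lipschitz on the disc of radius $1/18$. Hence an admissible density on $\mathbb R^2$ whose mean has norm at most $1/50$ is $C$-Lipschitz on the disc of radius $1/50$.

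- **(F5)** [Pis86] Let $\xi,\xi'$ be i.i.d. centered Gaussian vectors and $F$ a Lipschitz map into a finite-dimensional normed space. Then $\|F(\xi)-\mathbb EF(\xi)\|_{L^q}\le\frac\pi2\|DF(\xi)\xi'\|_{L^q}$.

Take $\xi\sim\mathcal N(0,t^2I/p)$ and $q\ge\log p$. Conditioning on $\xi$ in (F5) gives
$$\|F(\xi)-\mathbb EF(\xi)\|_{L^q}\le Ct\sqrt{q/p}\;\|\Gamma_F(\xi)\|_{L^q}.\tag{1}$$
For a Euclidean target, $\Gamma_F=\|DF\|_F$. For symmetric $p\times p$ matrices with the operator norm, $\Gamma_F=\|\sum_j(\partial_jF)^2\|_{\rm op}^{1/2}$. The latter uses the bound $\mathbb P[\|\sum_jg_jM_j\|_{\rm op}\ge s]\le2p\exp(-s^2/(2\|\sum_jM_j^2\|_{\rm op}))$ for independent standard Gaussians $g_j$ and fixed symmetric $M_j$ [Tro12].

Our first lemma explains why we leave out one point.

**Lemma A.3.** *Let $k=p-2$ and let $W$ have rows $w_1,\dots,w_k$. Then*
$$\rho(H)=\det\nolimits_{H^\perp}\Big(2\pi\int_{H^\perp}ww^Tf(w)\,dw\Big).$$
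*Moreover, $\mathbb E\det(WW^T)\le p^2k!$, and for all $\Lambda>0$ and Borel $\mathcal A$,*
$$\mathbb P[\mathbf H\in\mathcal A,\ \det(WW^T)\le\Lambda k!]\le\Lambda\int_{\mathcal A}(2\pi f_H(0))^k\,d\omega(H).\tag{2}$$

*Proof.* The Blaschke-Petkantschin formula [SW08, Thm. 7.2.1] in codimension two says that, for a constant $c_p$ and all measurable $F\ge0$,
$$\int_{(\mathbb R^p)^k}F(W)\,dW=c_p\int\int_{(H^\perp)^k}F(W)\det(WW^T)\,dW\,d\omega(H).$$
Take $F=\mathbb 1[\mathbf H\in\mathcal A]\prod_if(w_i)$. In coordinates on $H^\perp$, $\det(WW^T)$ is the square of a $k\times k$ determinant. Expanding both factors over permutations gives $\rho(H)=c_pk!\det_{H^\perp}\int_{H^\perp}ww^Tf$.

For Gaussian $f$, we have $\rho=1$ and the matrix is $I/(2\pi)$. So $c_pk!=(2\pi)^k$. Inserting the indicator of $\det(WW^T)\le\Lambda k!$ into $F$ gives (2). Finally, Cauchy-Binet and the same expansion give $\mathbb E\det(WW^T)=\binom pk k!$. □

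The next two lemmas control $\Phi$ at low and at high frequencies.

**Lemma A.4.** *Let $\xi\sim\mathcal N(0,t^2I/p)$ and $q\ge\log p$. Let $R=I-2uu^T$ be a reflection, and let $\lesssim$ hide a factor $(q(1+t))^C$. Then*
$$\|\Phi(\xi)\|_{L^q}\lesssim p^{-1},\qquad \|\nabla\Phi(\xi)\|_{L^q}\lesssim p^{-1/2},\qquad \big\|\|\nabla^2\Phi(\xi)\|_{\rm op}\big\|_{L^q}\lesssim p^{-1/2},\tag{3}$$
$$\|\nabla^2\Phi(R\xi)-\nabla^2\Phi(\xi)\|_{L^q}+\|\Delta\Phi(R\xi)-\Delta\Phi(\xi)\|_{L^q}\lesssim p^{-1/2}.\tag{4}$$
*Furthermore, with $a(t)=|\mathbb E\Phi(\xi)|+tp^{-1/2}\,\mathbb E\|\nabla\Phi(\xi)\|_2$,*
$$\|\Phi(\xi)\|_{L^q}\le C\sqrt q\,a(t)+(q(1+t))^Cp^{-3/2}.\tag{5}$$

*Proof.* We begin with pointwise bounds. By (F2), duality and Cauchy-Schwarz,
$$\Big\|\int(ww^T-I)\,h\,d\mu\Big\|_F\le C\sqrt{\log p}\,\|h\|_{L^2(\mu)}$$
for every $h$, and likewise for $\gamma$. Take $h=\cos\langle\xi,w\rangle$, and then $h=\langle v,w\rangle\sin\langle\xi,w\rangle$ for a unit vector $v$. This gives
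$$\|\nabla^2\Phi\|_F\le\sqrt p\,|\Phi|+C\sqrt{\log p},\qquad \|\partial_v\nabla^2\Phi\|_F\le\sqrt p\,\|\nabla\Phi\|_2+C\sqrt{\log p}.\tag{6}$$
Fact (F2) also gives $\mathrm{Var}\|w\|_2^2\le Cp\log p$. With (F1) and Cauchy-Schwarz,
$$\int\langle v,w\rangle^2\,\big|\|w\|_2^2-p\big|\,d(\mu+\gamma)\le C\sqrt{p\log p}.\tag{7}$$
Since $\nabla^2\Delta\Phi=\int\|w\|_2^2\,ww^T\cos\langle\xi,w\rangle\,d\lambda$, it follows that
$$\|\nabla^2\Delta\Phi\|_{\rm op}\le p\,\|\nabla^2\Phi\|_{\rm op}+C\sqrt{p\log p}.\tag{8}$$

Next we bound two means. We have $\mathbb E\cos\langle\xi,w\rangle=\exp(-t^2\|w\|_2^2/(2p))$, and $\lambda$ integrates both $1$ and $ww^T$ to zero. Expand the exponential around $\|w\|_2^2=p$. A first-order expansion and the variance bound give $|\mathbb E\Phi(\xi)|\le Ct^4\log p/p$. A zeroth-order expansion and (7) give $\|\mathbb E\nabla^2\Phi(\xi)\|_{\rm op}\le Ct^2\sqrt{\log p/p}$.

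Now we apply (1) repeatedly.

1. The function $\Phi$ is $2$-Lipschitz, so $\|\Phi\|_{L^q}\lesssim p^{-1/2}$. By (6), $\|\nabla^2\Phi\|_{L^q}\lesssim1$.
2. The gradient $\nabla\Phi$ is odd and so has mean zero. Thus $\|\nabla\Phi\|_{L^q}\lesssim p^{-1/2}$. Applying (1) to $\Phi$ again gives $\|\Phi\|_{L^q}\lesssim p^{-1}$.
3. By (6), $M:=\sup_{\|v\|_2=1}\|\partial_v\nabla^2\Phi\|_F$ satisfies $\|M\|_{L^q}\lesssim1$. Symmetry of third derivatives gives
$$v^T\sum_j(\partial_j\nabla^2\Phi)^2\,v=\|\partial_v\nabla^2\Phi\|_F^2\le M^2.$$
The operator norm case of (1) now completes (3).
4. The function $\partial_u\Delta\Phi$ is odd. By (3) and (8), its gradient has $L^q$ norm $\lesssim\sqrt p$. Hence $\|\partial_u\Delta\Phi\|_{L^q}\lesssim1$.

For (4), condition on the component of $\xi$ orthogonal to $u$. Then $F(\xi)$ and $F(R\xi)$ have the same conditional distribution. Applying (F5) in one dimension gives
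$$\|F(R\xi)-F(\xi)\|_{L^q}\le Ct\sqrt{q/p}\,\|\partial_uF(\xi)\|_{L^q}.$$
Use this with $F=\nabla^2\Phi$ and $F=\Delta\Phi$, together with steps 3 and 4.

For (5), apply (1) to the scalar function $\|\nabla\Phi\|_2$, whose gradient has norm at most $\|\nabla^2\Phi\|_{\rm op}$. This gives $\|\nabla\Phi\|_{L^q}-\mathbb E\|\nabla\Phi\|_2\lesssim p^{-1}$. Substitute this into (1) for $\Phi$. □

**Lemma A.5.** *Let $V\in\mathbb R^{p\times2}$ have independent $\mathcal N(0,1/p)$ entries. For $\log p\le q\le c\sqrt p$ and $j\in\{0,1,2\}$,*
$$\int_{\tau\in\mathbb R^2,\ \|\tau\|_2>C\sqrt q}(1+\|\tau\|_2)\,\|\nabla^j\Phi(V\tau)\|_{L^2}\,d\tau\le p^{-3}e^{-q}.$$

*Proof.* Put $t=\|\tau\|_2$, so that $\xi=V\tau\sim\mathcal N(0,t^2I/p)$. Let $w,w'$ be independent samples from $\mu$, and let $h$ be a monomial of degree at most two. With $S=t\|w-w'\|_2/\sqrt p$,
$$\mathbb E_\xi\big|\mathbb E_wh(w)e^{i\langle\xi,w\rangle}\big|^2=\mathbb E[h(w)h(w')e^{-S^2/2}]\le C\big(\mathbb Ee^{-S^2}\big)^{1/2}.$$
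The projection of $(w-w')/\sqrt2$ to a hyperplane orthogonal to $\bar w$ is isotropic. Since $e^{-S^2}\le(2\sqrt k/S)^{4k}$, fact (F3) gives $\mathbb Ee^{-S^2}\le(C\sqrt k/t)^{4k}$ for $1\le k\le c\sqrt p$. The same holds for $\gamma$.

Summing over at most $p^2$ entries gives $\|\nabla^j\Phi(\xi)\|_{L^2}\le p\,(C'\sqrt k/t)^k$ for a universal $C'$. Take $k=6q$ and integrate over $t>eC'\sqrt k$. The result is at most $Cp\,q^{3/2}e^{-6q}\le p^{-3}e^{-q}$. □

We can now prove the two propositions.

*Proof of Proposition A.1.* Let $H$ be the range of $V$, which is a uniform plane. With $J=\det(V^TV)^{1/2}$,
$$\int_HF=J\int_{\mathbb R^2}F(V\tau)\,d\tau,\qquad \int_{RH}F=J\int_{\mathbb R^2}F(RV\tau)\,d\tau.$$
Except with probability $e^{-cp}$, we have $J\le2$, and (a) holds for both $H$ and $RH$.

Split each integral below at $\|\tau\|_2=C\sqrt{2q}$. By Lemma A.5 and Markov's inequality, each outer part converges absolutely and is at most $p^{-3}$, except with probability $e^{-2q}$. For the inner parts, use Lemma A.4 with moment order $2q$, Minkowski's integral inequality, and $\mathbb P[|Z|>e\|Z\|_{L^{2q}}]\le e^{-2q}$.

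Define $B_H=-\frac1{2\pi}\int_H\nabla^2\Phi$. By (3) and (4), except with probability $Ce^{-2q}$,
$$\max\big\{\|B_H\|_{\rm op},\ \|B_{RH}\|_{\rm op},\ \|B_{RH}-B_H\|_F,\ |\mathrm{tr}(B_{RH}-B_H)|\big\}\le q^C/\sqrt p.\tag{9}$$

The function $a(t)$ in (5) does not depend on $q$. Applying (3) and Lemma A.5 with $\log p$ in place of $q$ shows that $\int_{\mathbb R^2}a(\|\tau\|_2)\,d\tau\le(\log p)^C/p$. Thus, except with probability $Ce^{-2q}$,
$$\int_H|\Phi|\le C\sqrt q\,(\log p)^C/p+q^Cp^{-3/2}.\tag{10}$$
The last term is negligible for $p\ge p_0(A)$.

It remains to invert the Fourier transform. By (a) and (F4), $H^\perp$ meets the interior of the support of $f$. So $f$ is continuous at almost every point of $H^\perp$. It also decays exponentially. By dominated convergence, the integrals of $f$ and of $ww^Tf$ over $H^\perp+z$ are continuous at $z=0$.

Replacing $f$ by its even part does not change these integrals at $z=0$. Fourier inversion on $H$ therefore gives
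$$2\pi f_H(0)=1+\frac1{2\pi}\int_H\Phi,\qquad 2\pi\int_{H^\perp}ww^Tf=P_{H^\perp}+B_H.$$
The first identity and (10) prove (b). The second identity and Lemma A.3 give $\rho(H)=\det(I+B_H)$, and likewise for $RH$.

Let $B_s=(1-s)B_H+sB_{RH}$. By (9), $\|(I+B_s)^{-1}-I\|_F\le2\|B_s\|_F\le2q^C$. Hence
$$|\log\rho(RH)-\log\rho(H)|=\Big|\int_0^1\mathrm{tr}\big[(I+B_s)^{-1}(B_{RH}-B_H)\big]ds\Big|\le\frac{q^C+2q^{2C}}{\sqrt p}.$$
This proves (c). Let $\mathcal T$ be the set of planes $H$ for which both $H$ and $RH$ satisfy (a)–(c). Its complement has measure at most $Ce^{-2q}\le e^{-q}$. □

*Proof of Proposition A.2.* Let $W$ be as in Lemma A.3, and let $G$ be an independent standard Gaussian matrix of the same shape. For $N=p^{60}$ and $j=0,\dots,N$, set
$$W_j=\cos\Big(\frac{\pi j}{2N}\Big)G+\sin\Big(\frac{\pi j}{2N}\Big)W,\qquad \mathbf H_j=\ker W_j.$$
The rows of $W_j$ are i.i.d. from an admissible density $f^j$ with mean $\sin(\frac{\pi j}{2N})\bar w$. The plane $\mathbf H_0$ is uniform, and $\mathbf H_N=\mathbf H$.

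Put $q=(\log p)^{2C_1+2}$ and $b=\sqrt q\,(\log p)^{C_1}=q/\log p$. Define
$$\mathcal G_j=\Big\{H:\|P_H\bar w\|_2\le\tfrac1{100},\ \ 2\pi f_H^j(0)\le1+\tfrac bp\Big\},$$
$$\mathcal G_j^+=\Big\{H:\|P_H\bar w\|_2\le\tfrac1{50},\ \ 2\pi f_H^j(0)\le1+\tfrac{b+1}p\Big\}.$$
The first condition in $\mathcal G_j$ fails on a set of measure at most $e^{-cp}$. With Proposition A.1(b) for $f^j$, this gives $\omega(\mathcal G_j^c)\le2e^{-q}$.

We claim that the following four events hold together with probability at least $1-p^{-11}$.

1. *Both $\|G\|_F$ and $\|W\|_F$ are at most $p^7$.* By Markov's inequality, this fails with probability at most $2p^{-12}$.
2. *For all $j$, $\det(W_jW_j^T)\le p^{80}(p-2)!$.* By Lemma A.3, this fails with probability at most $2p^{-18}$.
3. *For all $j$, the $p-2$ singular values of $W_j$ are at least $p^{-45}$.* The least of them is at least $p^{-1/2}$ times the least distance from a row to the span of the other rows. The orthogonal complement of that span is three-dimensional, so it contains a plane orthogonal to $\bar w$. By (F4), each distance is below $s$ with probability at most $Cs^2$. The failure probability is therefore at most $CNp^2p^{-90}=Cp^{-28}$.
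4. *We have $\mathbf H_0\in\mathcal G_0$, and $\mathbf H_j\notin\mathcal G_j^+\setminus\mathcal G_j$ for all $j$.* By (2), the probability that this fails while event 2 holds is at most $2e^{-q}+(N+1)\,p^{80}e^{b+1}\cdot2e^{-q}\le p^{-12}$.

On these events, we show by induction that $\mathbf H_j\in\mathcal G_j$ for all $j$. Suppose it holds for $j$. Event 1 gives $\|W_{j+1}-W_j\|_{\rm op}\le4p^{-53}$. By event 3, every unit vector of $\mathbf H_{j+1}$ is within $4p^{-8}$ of $\mathbf H_j$. So the two planes have orthonormal bases $U_j,U_{j+1}\in\mathbb R^{p\times2}$ with $\|U_j-U_{j+1}\|_F\le Cp^{-8}$. In particular, $\|P_{\mathbf H_{j+1}}\bar w\|_2\le1/50$.

Hold these bases fixed and draw fresh independent $g\sim\gamma$ and $w\sim\mu$. For $i\in\{j,j+1\}$, put
$$Y_i=U_i^T\Big(\cos\Big(\frac{\pi i}{2N}\Big)g+\sin\Big(\frac{\pi i}{2N}\Big)w\Big).$$
Then $\mathbb E\|Y_j-Y_{j+1}\|_2\le Cp^{-8}$. By (F4), both densities are $C$-Lipschitz near zero. Integrate them against a probability density that is supported on the disc of radius $p^{-2}$ and has Lipschitz constant $Cp^6$. This shows that their values at zero differ by at most $Cp^{-2}$.

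Therefore $\mathbf H_{j+1}\in\mathcal G_{j+1}^+$. Event 4 then gives $\mathbf H_{j+1}\in\mathcal G_{j+1}$, completing the induction.

Finally, apply (2) to $\mathcal A\cap\mathcal G_N$. We get $\mathbb P[\mathbf H\in\mathcal A]\le p^{80}e^b\,\omega(\mathcal A)+p^{-11}$. □

It remains to restore the omitted point and return to regression.

*Proof of Theorem 1.3.* Take $\mathcal T$ from Proposition A.1 with $A=C_2+1$. Let $\mathcal E$ be the event that $\mathbf H\in\mathcal T$ and $\|P_{\mathbf H}w_{p-1}\|_2\le(\log p)^2$. Proposition A.2 and (F1) give $\mathbb P[\mathcal E^c]\le2p^{-11}$.

Condition on $\mathbf H=H\in\mathcal T$. The vector $\nu$ is the direction of $\pm P_Hw_{p-1}$ turned by a right angle in $H$. By Fourier inversion and Proposition A.1(b), the density of $\pm P_Hw_{p-1}$ is within $(\log p)^C/p$ of the standard Gaussian density almost everywhere.

Integrate this density along rays up to radius $(\log p)^2$. It follows that, restricted to $\mathcal E$, the pair $(\mathbf H,\nu)$ has density
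$$\mathbb 1[H\in\mathcal T]\;\rho(H)\,\big(1+O((\log p)^C/p)\big)$$
with respect to a uniform plane and a uniform unit vector in it. This reference measure and $\mathcal T$ are both $R$-invariant. By Proposition A.1(c), applying $R$ changes the density by a factor of at most $e^\eta$. This proves (a).

For (b), let $\varphi(H)$ be the fraction of the unit circle of $H$ that lies in the given set $A$. Apply Proposition A.2 to the level sets of $\varphi$ to obtain
$$\mathbb P[\nu\in A,\ \mathcal E]\le2\,\mathbb E\varphi(\mathbf H)\le2e^{(\log p)^{C_2}}\omega(A)+2p^{-11}.$$

If $\mu$ has no density on $\mathbb R^p$, replace $w_i$ by $w_i\cos s+g_i\sin s$, with independent standard Gaussians $g_i$, and let $s\to0$. The normal converges in distribution. Both conclusions are equivalent to the corresponding inequalities for continuous test functions with values in $[0,1]$, so they pass to the limit. □

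*Proof of Theorem 1.1.* Let $p=d+1$. The vector $w=(\Sigma^{-1/2}x,\ (y-\langle\theta^*,x\rangle)/\sigma)$ is admissible. Put $z=\Sigma^{1/2}(\theta-\theta^*)/\sigma$. Then $(z,-1)$ is orthogonal to $w_1,\dots,w_d$, so $z=-(\nu_1,\dots,\nu_d)/\nu_p$. In this proof, $\eta$ is the quantity from Theorem 1.3.

For (a), let $v$ be the unit vector along $\Sigma^{-1/2}u$. The normalized error is $\langle v,z\rangle=-\langle(v,0),\nu\rangle/\nu_p$. Reflect $\nu$ along an independent uniform unit vector in the plane spanned by $(v,0)$ and the last basis vector. The reflected vector has a uniform angle in that plane, so the ratio becomes exactly Cauchy. Averaging Theorem 1.3(a) over the reflection proves (a).

For (b), fix a unit vector $a\in\mathbb R^d$ and put
$$S=\sum_{j=1}^d a_j\,\mathrm{sign}(z_j)=-\sum_{j=1}^d a_j\,\mathrm{sign}(\nu_j\nu_p).$$
For a uniform unit vector, these signs are independent and unbiased. Hoeffding's inequality and Theorem 1.3(b) therefore give $\mathbb P[|S|>K]\le2p^{-10}$ for some $K=(\log p)^C$. Also $|S|\le\sqrt d$ always.

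Reflecting the last coordinate negates $S$. By Theorem 1.3(a), $S$ and $-S$ are within total variation distance $3\eta$. So $|\mathbb ES|\le CK\eta$. Maximizing over $a$ gives
$$\Big(\sum_j(\mathbb E\,\mathrm{sign}\,z_j)^2\Big)^{1/2}\le CK\eta.\tag{11}$$

Each $z_j$ has no atoms. Indeed, by Cramer's rule, $z_j=s$ makes the images of $w_1,\dots,w_d$ under a fixed linear surjection onto $\mathbb R^d$ linearly dependent, and this has probability zero.

Let $b_j=(\theta_j^{\rm med}-\theta_j^*)/\sigma$, a median of $z_j$. By (a),
$$\tfrac12|\mathbb E\,\mathrm{sign}\,z_j|=\mathbb P[z_j\text{ lies between }0\text{ and }b_j]\ge e^{-\eta}\Big(\frac{\arctan|b_j|}{\pi}-d^{-10}\Big).$$
The left side is $o(1)$, so $|b_j|\le C(|\mathbb E\,\mathrm{sign}\,z_j|+d^{-10})$. Together with (11), this proves (b) after increasing the exponent of the logarithm. □

*Proof of Corollary 1.2.* We follow the reduction in [Anon22, Lemmas A.3 and A.4]. Fix $j$. Except with probability $\beta/(2d)$, the exponential mechanism selects a value for which both counts are at most $\frac m2+\frac{2d}\varepsilon\log\frac{2d|\mathcal R|}\beta$.

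By the Dvoretzky-Kiefer-Wolfowitz inequality, except with probability $\beta/(2d)$, the empirical distribution function of the rounded coordinate is uniformly within $\sqrt{\log(4d/\beta)/(2m)}$ of the true one. So a fresh rounded coordinate lies strictly below $\hat\theta_j$ with probability at most $\frac12+\alpha$, and likewise strictly above.

Put $\sigma_j=\sigma\sqrt{(\Sigma^{-1})_{jj}}$. Suppose that $\hat\theta_j=\theta_j^{\rm med}+t\sigma_j+1/r$ with $t>0$. The other side is symmetric. Every value at most $\hat\theta_j-1/r$ is rounded to a point below $\hat\theta_j$, so
$$\mathbb P[\theta_j^{\rm med}\le\theta_j\le\theta_j^{\rm med}+t\sigma_j]\le\alpha.\tag{12}$$
Theorem 1.1(a) shows that $|\theta_j^{\rm med}-\theta_j^*|\le C\eta\sigma_j$. It then bounds the left side of (12) below by $\frac15\min\{t,1\}-d^{-10}$. Since $\alpha\le1/10$, we conclude that $t\le5(\alpha+d^{-10})$.

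Now suppose that the residual is symmetric and independent of $x$. Given the features, $\theta_j-\theta_j^*$ is a linear combination of independent symmetric log-concave variables, so it is symmetric and unimodal. Hence $\theta_j^{\rm med}=\theta_j^*$, and the left side of (12) is concave in $t$. It is at least $1/5$ at $t=1$ by Theorem 1.1(a), so $t\le5\alpha$. A union bound over $j$ finishes both cases. □
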